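# Near-Optimal Regret for Multi-Point Bandit Convex Optimization on Every Euclidean Domain and at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization when the player sees $k\ge2$ values of each loss function and the losses are $1$-Lipschitz in the Euclidean norm. For every convex body $\mathcal K\subset\mathbb R^d$, every such $k$ and every horizon $T$, we show that the minimax regret against an adaptive adversary is

$$D\sqrt T+w_{kT}(\mathcal K)\sqrt{T/k}$$

up to a factor $O(\log^{3/2}(kT))$. Here $D$ is the diameter of $\mathcal K$, and $w_n(\mathcal K)$ is the largest Gaussian width of $2^n$ of its points. The upper bound comes from a gradient method, which is not computationally efficient in general. Up to a factor $O(\log^5(dkT))$, the lower bound holds already for i.i.d. losses. It applies to the final point of any method that makes $kT$ evaluations of $T$ samples, in any order. The formula therefore also determines the complexity of stochastic derivative-free convex optimization on every domain, up to logarithms. Finally, for smooth losses chosen by a completely adaptive adversary, we bound the regret on both sides by Kolmogorov widths.

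## 1 Introduction

The multi-point bandit game of Agarwal et al. (2010) is played on a known convex set $\mathcal K\subset\mathbb R^d$. On round $t$, an adversary fixes a convex loss $\ell_t$ without showing it. The player then names $k$ points $y_{t,1},\dots,y_{t,k}\in\mathcal K$ and learns the loss at each of them. After $T$ rounds, the player's *regret* is

$$\sum_{t=1}^T\frac1k\sum_{i=1}^k\ell_t(y_{t,i})-\min_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).$$

An *adaptive* adversary may base $\ell_t$ on all earlier rounds. We write $R_{T,k}(\mathcal K)$ for the minimax expected regret against adaptive adversaries whose losses are $1$-Lipschitz in the Euclidean norm.

With full information, the minimax regret has order $D\sqrt T$ on every domain of diameter $D$, and gradient descent attains it (Zinkevich, 2003). With a single query, the best known bound for bounded losses is $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). Agarwal et al. (2010) introduced their game to locate the transition between these two situations. They showed that two queries give regret of order $\sqrt T$, with a constant polynomial in $d$, and logarithmic regret for strongly convex losses. Ye (2026) gives a high-probability version of the latter result.

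The dependence on $d$ is understood for particular domains. On the Euclidean ball, the two-point rate is $\sqrt{dT}$ for $T\ge d$ (Duchi et al., 2015; Shamir, 2017), and Duchi et al. also treat more than two queries. On the $\ell_p$ ball with $1<p\le2$, Akhavan et al. (2022) obtain $O(d^{1-1/p}\sqrt T)$, which matches a lower bound of Duchi et al. at long horizons. Domains of equal diameter and dimension can therefore differ greatly in difficulty. We know of no published result that determines the rate on a general domain. Moreover, bounds polynomial in $d$ say little when the dimension far exceeds the number of evaluations.

We identify the property of the domain that determines the rate, for all $k\ge2$ and all $T$. Let $\gamma$ be a standard Gaussian vector, and let $w(A)=\mathbb E\max_{x\in A}\langle x,\gamma\rangle$ be the Gaussian width of a set $A$. Define

$$w_n(\mathcal K)=\max_{A\subset\mathcal K,\ |A|\le2^n}w(A),\qquad \Psi_{T,k}(\mathcal K)=D\sqrt T+w_{kT}(\mathcal K)\sqrt{T/k}.$$

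Theorems 3 and 6 show that, with universal constants $c,C>0$,

$$\frac{c\,\Psi_{T,k}(\mathcal K)}{\log^{3/2}(kT)}\le R_{T,k}(\mathcal K)\le C\,\Psi_{T,k}(\mathcal K).\tag{1}$$

The dimension does not appear in (1). Up to the logarithm, $k$ queries are as good as full information precisely when $w_{kT}(\mathcal K)^2\lesssim kD^2$.

For example, consider domains with metric entropy of order $\varepsilon^{-\alpha}$ at the relevant scales. If $\alpha<2$, two queries match full information. If $\alpha>2$, the regret is $\sqrt T+T(kT)^{-1/\alpha}$ up to logarithms, so the transition occurs near $k=T^{\alpha/2-1}$. On the $\ell_{4/3}$ ball with $k=2$ and $T\le d$, the regret is $T^{3/4}$ up to logarithms in $d$ and $T$, where the earlier bound was $d^{1/4}\sqrt T$.

Our second result concerns stochastic optimization. Suppose that $\ell_1,\dots,\ell_T$ are drawn independently from an unknown distribution on convex $1$-Lipschitz functions, with mean $F$. A method makes $n$ evaluations, one at a time. It chooses each point and each sample after seeing all earlier answers, and it may return to old samples. It then outputs $\hat x\in\mathcal K$. Let $\mathcal E_{T,n}(\mathcal K)$ be the minimax value of $\mathbb EF(\hat x)-\min_{\mathcal K}F$. Averaging the queries of an online player gives $T\mathcal E_{T,kT}\le R_{T,k}$. Theorem 9 supplies the lower bound in

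$$\frac{c\,\Psi_{T,k}(\mathcal K)}{\log^5(dkT)}\le T\,\mathcal E_{T,kT}(\mathcal K)\le C\,\Psi_{T,k}(\mathcal K).\tag{2}$$

Thus i.i.d. losses are as hard as adaptively chosen ones on every domain, up to logarithms. Agarwal et al. (2010) suggested letting the player vary the number of queries between rounds. By (2), if that number is chosen at the start of each round and the total is at most $kT$, this freedom improves the minimax regret by at most a polylogarithmic factor.

The main difficulty is the lower bound in (2). An adaptive adversary can move its noise to wherever the player is still uncertain. A fixed distribution cannot, and a method may learn where the signal lies and then avoid most of the noise. This effect is familiar in adaptive sensing (Indyk et al., 2011; Arias-Castro et al., 2013), and Maiti et al. (2026) study the power of adaptive sampling in linear bandits.

We overcome it with a geometric dichotomy, Theorem 8. A convex set with substantial entropy at one scale either has a low-dimensional projection whose entropy is proportional to its rank, or has much larger entropy at a finer scale. In the first case, adaptive queries cannot concentrate the signal. In the second case, the evaluations carry too few bits.

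Gaussian widths appear in upper bounds for linear bandits (Wagenmaker et al., 2021), and metric entropy governs estimation without a choice of design (Yang & Barron, 1999; Neykov, 2023). The closest geometric precedent is the work of Milman and Pisier (1987), who compare Gaussian width with the volumes of projections of all ranks. For a finite budget we need to control the rank. We do so by combining Pisier's argument for bounding the linear Hermite projection (see Pisier, 1989) with Maurey's sampling method (Pisier, 1981).

**Notation and Assumptions:** The set $\mathcal K$ is compact and convex, with nonempty interior and diameter $D$. The norm $\|\cdot\|$ is Euclidean and $\mathcal B$ is its unit ball. Losses are convex and $1$-Lipschitz; for Lipschitz constant $G$, multiply all bounds by $G$. We always take $k\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line.

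A set is *$r$-separated* if its distinct points are at distance at least $r$. Let $M(S,r)$ be the largest size of an $r$-separated subset of $S$. We use the inequalities of Sudakov and Dudley (see Ledoux & Talagrand, 1991). For a finite set $A$ of diameter at most $D$, any $r>0$, and $r_i=2^{-i}D$, they state that

$$c\,r\sqrt{\log M(A,r)}\le w(A)\le C\sum_{i\ge0}r_i\sqrt{\log M(A,r_i)}.\tag{3}$$

For a finite set $A\subset\mathcal B$, we also use

$$w(A)\le\sqrt{2\log|A|},\qquad \mathbb E\max_{x\in A}\langle x,\gamma\rangle^2\le C(1+\log|A|).\tag{4}$$

An *$r$-cluster* is an $r$-separated set contained in a ball of radius $2r$. Its *entropy* is the logarithm of its size. The open balls of radius $2r$ around a maximal $2r$-separated subset cover $S$. By the pigeonhole principle,

$$S\text{ contains an }r\text{-cluster of entropy at least }\log M(S,r)-\log M(S,2r).\tag{5}$$

Similarly, the open balls of radius $r/2$ around the differences of a maximal $r/4$-separated subset cover $S-S$. Hence

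$$M(S-S,r)\le M(S,r/4)^2.\tag{6}$$

## 2 Perturbed gradient descent on a net

We use the symmetric two-point estimator of Agarwal et al. (2010) and change the descent step in two ways. First, we replace $\mathcal K$ by the convex hull of $2^{kT}$ of its points. Second, we average each projected step over a perturbation that stands in for the estimation noise still to come. The second idea follows the random playouts of Rakhlin et al. (2012) and the smoothing analysis of Abernethy et al. (2014).

Put $m=\lfloor k/2\rfloor$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be standard Gaussian scalars and $\gamma,\gamma_1,\gamma_2,\dots$ standard Gaussian vectors, all independent. Define

$$\Xi_t=\frac6m\sum_{i=1}^{m(T-t)}\zeta_i\gamma_i,\qquad 0\le t\le T.$$

We write $\Pi_{\mathcal S}$ for Euclidean projection onto $\mathcal S$.

---

**Algorithm 1** Perturbed gradient descent with $k$ queries per round

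**Input:** A radius $\delta>0$ and a compact convex set $\mathcal S$ with $\mathcal S+\delta\mathcal B\subset\mathcal K$. Place the origin in $\mathcal S$.

Set $z_0=0$ and $\eta=D/\sqrt T$.

**for** $t=1,\dots,T$ **do**

1. Set $x_t=\mathbb E_\Xi\,\Pi_{\mathcal S}\big(\eta(z_{t-1}+\Xi_{t-1})\big)$.
2. Draw independent uniform unit vectors $u_1,\dots,u_m$. Query the points $x_t\pm\delta u_i$, and also $x_t$ if $k$ is odd.
3. Set $\tilde g_t=\frac{d}{2\delta m}\sum_{i=1}^m\big(\ell_t(x_t+\delta u_i)-\ell_t(x_t-\delta u_i)\big)u_i$.
4. Set $z_t=z_{t-1}-\tilde g_t$.

**end for**

---

Shamir (2017) used concentration of measure to bound the second moment of this estimator. On a general domain we need to control every convex function of its error. Write $X\preccurlyeq Y$ if $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for all convex Lipschitz functions $\Phi$.

We use three elementary properties of this order. It is preserved by independent sums. For symmetric $V$ and $0\le a\le b$, we have $aV\preccurlyeq bV$. Finally, by convexity, $X\preccurlyeq aV$ and $Y\preccurlyeq bV$ with $a,b>0$ imply $X+Y\preccurlyeq(a+b)V$, whatever the joint law of $X$ and $Y$.

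**Lemma 1** *Let $f$ be an odd $1$-Lipschitz function on the unit sphere, let $u$ be uniform on the sphere, and put $X=d\,f(u)u$. Then $X-\mathbb EX\preccurlyeq6\zeta\gamma$.*

**Proof:** Oddness and the Lipschitz property give $|f|\le1$. The extension $\Delta(z)=\|z\|f(z/\|z\|)$ is odd. Its radial and tangential derivatives are each at most $1$ in norm, so it is $\sqrt2$-Lipschitz.

Put $J(z)=\Delta(z)z$ and realize $u$ as $\gamma/\|\gamma\|$. Then $\mathbb E[J(\gamma)\mid u]=X$, so Jensen's inequality gives $X-\mathbb EX\preccurlyeq J(\gamma)-\mathbb EJ(\gamma)$.

Let $\gamma'$ be an independent copy of $\gamma$. The Maurey–Pisier inequality (Pisier, 1986) states that

$$J(\gamma)-\mathbb EJ(\gamma)\preccurlyeq\frac\pi2J'(\gamma)\gamma'$$

for every locally Lipschitz map $J$ between Euclidean spaces whose derivative $J'$ has polynomial growth. In our case,

$$J'(\gamma)\gamma'=\langle\nabla\Delta(\gamma),\gamma'\rangle\gamma+\Delta(\gamma)\gamma'.$$

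Conditioning on $\gamma$ shows that the first term is $\preccurlyeq\sqrt2\,\zeta\gamma$. For the second term, condition on $\gamma'$ and apply the Maurey–Pisier inequality to the mean-zero function $\Delta$. This gives $\Delta(\gamma)\gamma'\preccurlyeq\frac\pi2\sqrt2\,\zeta\gamma$. The lemma follows because $\frac\pi2\sqrt2(1+\frac\pi2)<6$. ∎

**Lemma 2** *Against every adaptive adversary, Algorithm 1 satisfies*

$$\mathbb E\Big[\sum_{t=1}^T\frac1k\sum_{i=1}^k\ell_t(y_{t,i})-\min_{x\in\mathcal S}\sum_{t=1}^T\ell_t(x)\Big]\le D\sqrt T+12\,w(\mathcal S)\sqrt{T/m}+3\delta T.$$

**Proof:** Extend $\ell_t$ to a convex $1$-Lipschitz function on $\mathbb R^d$, and let $\hat\ell_t(x)$ be its average over $x+\delta\mathcal B$. Let $\mathbb E_t$ condition on $\ell_t$ and on the earlier rounds. By the smoothing identity of Flaxman et al. (2005), the vector $g_t=\mathbb E_t\tilde g_t$ equals $\nabla\hat\ell_t(x_t)$. In particular, $\|g_t\|\le1$.

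Let $h(z)=\max_{x\in\mathcal S}\langle x,z\rangle$. All queries are within $\delta$ of $x_t$, and $|\hat\ell_t-\ell_t|\le\delta$. By convexity of $\hat\ell_t$, the quantity inside the expectation is at most

$$\sum_t\langle g_t,x_t\rangle+h\Big(-\sum_tg_t\Big)+3\delta T.\tag{7}$$

Define

$$U(z)=\max_{x\in\mathcal S}\Big(\langle x,z\rangle-\frac{\|x\|^2}{2\eta}\Big),\qquad \Phi_t(z)=\mathbb E\,U(z+\Xi_t).$$

The function $U$ is convex, its gradient $\Pi_{\mathcal S}(\eta z)$ is $\eta$-Lipschitz, and $h-D^2/(2\eta)\le U\le h$. Also, $x_t=\nabla\Phi_{t-1}(z_{t-1})$.

By Lemma 1, both $\tilde g_t-g_t$ and its negative are conditionally dominated by $\frac6m\sum_{i=1}^m\zeta_i\gamma_i$. Therefore

$$\mathbb E_t\Phi_t(z_t)\le\Phi_{t-1}(z_{t-1}-g_t)\le\Phi_{t-1}(z_{t-1})-\langle g_t,x_t\rangle+\eta/2.$$

Summing over $t$ gives

$$\mathbb E\Big[\sum_t\langle g_t,x_t\rangle+h(z_T)\Big]\le\mathbb Eh(\Xi_0)+\frac{\eta T}2+\frac{D^2}{2\eta}=\mathbb Eh(\Xi_0)+D\sqrt T.$$

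Next, $h(-\sum_tg_t)\le h(z_T)+h(\sum_t(\tilde g_t-g_t))$. Applying Lemma 1 to the errors from the last round to the first bounds the expectation of the final term by $\mathbb Eh(\Xi_0)$. Finally, conditioning on the scalars $\zeta_i$ gives

$$\mathbb Eh(\Xi_0)=\frac6m\,\mathbb E\Big(\sum_{i=1}^{mT}\zeta_i^2\Big)^{1/2}w(\mathcal S)\le6\,w(\mathcal S)\sqrt{T/m}.$$

Substituting these bounds into (7) proves the lemma. ∎

**Theorem 3** *For every $\mathcal K$, $k\ge2$ and $T\ge1$,*

$$R_{T,k}(\mathcal K)\le D\sqrt T+C\,w_{kT}(\mathcal K)\sqrt{T/k}.$$

**Proof:** Put $n=kT$. Choose $2^n$ points of $\mathcal K$ in succession, each as far as possible from those already chosen. Call the resulting set $A$, and let $\varepsilon=\max_{x\in\mathcal K}\operatorname{dist}(x,A)$. Then $A$ is $\varepsilon$-separated, so (3) gives $\varepsilon\le Cw_n(\mathcal K)/\sqrt n$.

Fix a ball $x_0+r_0\mathcal B\subset\mathcal K$ and a number $\tau\in(0,1)$. Run Algorithm 1 with

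$$\mathcal S=(1-\tau)\operatorname{conv}A+\tau x_0,\qquad \delta=\tau r_0.$$

We have $w(\mathcal S)\le w_n(\mathcal K)$, and every point of $\mathcal K$ is within $\varepsilon+\tau D$ of $\mathcal S$. By Lemma 2, the expected regret on $\mathcal K$ is at most

$$D\sqrt T+12\,w_n(\mathcal K)\sqrt{T/m}+\varepsilon T+\tau(D+3r_0)T.$$

Now use $m\ge k/3$ and $T/\sqrt n=\sqrt{T/k}$, and let $\tau$ tend to zero. ∎

## 3 A dimension-free lower bound for adaptive adversaries

Both of our lower bounds hide the minimizer in a cluster. Let $Q$ be an orthogonal projection. Suppose that the images under $Q$ of points $x_1,x_2,\ldots\in\mathcal K$ are distinct and form an $r$-cluster of entropy $H\ge3$. Let $z$, in the range of $Q$, be the center of a ball of radius $2r$ that contains them.

Fix an *amplitude* $a\in(0,1/2]$, and put $\lambda=a/(2r)$ and $\theta_i=\lambda(Qx_i-z)$. Then $\|\theta_i\|\le a$. Define

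$$\varphi(x)=\max_{\theta=Q\theta,\ \|\theta\|\le1}\Big(\langle\theta,x-z\rangle-\frac{\|\theta\|^2}{2\lambda}\Big),\qquad F_i(x)=\varphi(x)-\langle\theta_i,x\rangle.$$

The function $\varphi$ is convex and $1$-Lipschitz, and it does not depend on $i$.

Let $b=3+\sqrt{2\log(8T)}$. In the *Gaussian experiment*, an index $I$ is drawn uniformly and the losses are

$$\ell_t(x)=\frac1b\big(F_I(x)-\langle\xi_t,x\rangle\big),\qquad \xi_t\sim\mathcal N(0,\Sigma_t),\qquad \operatorname{tr}\Sigma_t\le1.$$

The covariance $\Sigma_t$ is either a fixed matrix or, in the online game, a function of the earlier queries and answers. Each $\xi_t$ is drawn with fresh randomness. A query at $y$ reveals exactly $\langle\theta_I+\xi_t,y\rangle$.

The *truncated experiment* is the same, except that $\xi_t$ is replaced by zero whenever $\|\xi_t\|>b-2$. Its losses are $1$-Lipschitz, and by symmetry their conditional mean is $F_I/b$. The *record* of a method consists of its queries, the answers, and its output $\hat x$. We extend each method arbitrarily to answers that no legal loss could produce.

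**Lemma 4** *Each $x_i$ minimizes $F_i$. If the mutual information between $I$ and the record is at most $H/4$ in the Gaussian experiment, then in the truncated experiment*

$$\mathbb E\big[F_I(\hat x)-F_I(x_I)\big]\ge ar/50.$$

**Proof:** The maximum defining $\varphi(x_i)$ is attained at $\theta_i$. For $v=Qv$ with $\|v\|\le1/2$, substituting $\theta=\theta_i+v$ in the definition of $\varphi(x)$ gives

$$F_i(x)-F_i(x_i)\ge\langle v,x-x_i\rangle-\frac{\|v\|^2}{2\lambda}.$$

Taking $v=0$ proves the first claim. If $\|Q(x-x_i)\|\ge r/2$, take $v$ of length $a/4$ in the direction of $Q(x-x_i)$. The right side is then at least $ar/16$.

When $\|Q(\hat x-x_I)\|<r/2$, the point of the cluster nearest to $Q\hat x$ identifies $I$. By Fano's inequality, this event has probability at most $(H/4+\log2)/H\le1/2$ in the Gaussian experiment.

Gaussian concentration gives $\mathbb P(\|\xi_t\|>b-2)\le1/(8T)$. The two experiments can therefore be coupled to agree with probability at least $7/8$. In the truncated experiment, the excess is thus at least $ar/16$ with probability at least $3/8$. ∎

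The next lemma finds a cluster that carries a logarithmic fraction of the width.

**Lemma 5** *Let $n\ge2$, and suppose that $w_n(\mathcal K)/D$ exceeds a sufficiently large universal constant. Then $\mathcal K$ contains an $r$-cluster of entropy $H$ such that*

$$r\le D,\qquad H\le n,\qquad r\sqrt H\ge c\,w_n(\mathcal K)/\log n.$$

**Proof:** Let $A$ attain $w_n(\mathcal K)$. For $r_i=2^{-i}D$, put $h_i=\log M(A,r_i)-\log M(A,2r_i)$. Since $M(A,2D)=1$, we have $\sqrt{\log M(A,r_i)}\le\sum_{l=0}^i\sqrt{h_l}$. Inequality (3) now gives

$$w_n(\mathcal K)\le C\sum_{l\ge0}r_l\sqrt{h_l}.$$

As $h_l\le n$, the terms with $l>\log_2n$ contribute at most $CD$. One of the remaining terms is therefore at least $cw_n(\mathcal K)/\log n$. Apply (5) to $A$ at that scale. ∎

We also need the standard full-information bound, which holds for every $n$:

$$\mathcal E_{T,n}(\mathcal K)\ge cD/\sqrt T.\tag{8}$$

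To recall its proof, let $u$ be the direction of a diameter. Take losses $\pm\langle u,x\rangle$ whose random signs have mean either $1/(4\sqrt T)$ or $-1/(4\sqrt T)$. The two laws of the $T$ signs have total variation distance at most $1/2$. At every point, the two excess risks add up to $D/(4\sqrt T)$, and (8) follows.

**Theorem 6** *For every $\mathcal K$, $k\ge2$ and $T\ge1$,*

$$R_{T,k}(\mathcal K)\ge c\,\Psi_{T,k}(\mathcal K)/\log^{3/2}(kT).$$

**Proof:** Put $n=kT$. By (8), $R_{T,k}\ge cD\sqrt T$. We may therefore assume that $w_n(\mathcal K)\ge C_0D\log n$ for a large universal constant $C_0$. Lemma 5 gives an $r$-cluster of entropy $H$, and $H\ge3$ if $C_0$ is large enough. Use this cluster with $Q$ the identity and $a=\frac12\sqrt{H/n}$.

Fix a player. Let $\Sigma_t$ be $a^{-2}$ times the covariance of $\theta_I$ given the earlier queries and answers, computed in the Gaussian experiment. Its trace is at most $1$.

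Condition on the earlier queries and answers and on the current queries. The current queries carry no further information about $I$. The answers are equivalent to $Y\theta_I+Y\xi_t$, where $Y$ has $k$ rows. The signal $Y\theta_I$ has $a^2$ times the covariance of the independent Gaussian noise $Y\xi_t$. Since Gaussians maximize entropy for a given covariance, the round reveals at most $\frac k2\log(1+a^2)$ nats about $I$. If the covariance is singular, we apply this bound on its range. The total information is at most $na^2/2=H/8$.

Let $\hat x$ be the average of all queries. In the truncated experiment, convexity and Lemma 4 bound the expected regret below by

$$\frac Tb\,\mathbb E\big[F_I(\hat x)-F_I(x_I)\big]\ge\frac{Tar}{50b}\ge\frac{c\,w_n(\mathcal K)\sqrt{T/k}}{\log^{3/2}n}.$$

Together with $R_{T,k}\ge cD\sqrt T$, this proves the theorem. ∎

## 4 A lower bound for independent losses

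The proof of Theorem 6 changes the noise covariance on every round. We now keep it fixed. The next lemma gives two limits on what a method can learn. The first counts the bits in each answer. The second is useful when the entropy of the cluster is comparable to the rank of $Q$.

**Lemma 7** *Let $Q$ have rank $j$, and take $\Sigma_t=Q/j$ for all $t$. In the Gaussian experiment, the record of any method making at most $n$ evaluations has mutual information with $I$ at most*

$$\min\Big\{\frac n2\log(1+j),\ a\sqrt{nj}\Big\}.$$

**Proof:** Project each query by $Q$ and orthogonalize it against the earlier projected queries to the same loss. If the residual is zero, the answer is already determined. Otherwise the answer is equivalent to $\langle\theta_I+\xi_t,v\rangle$ for a unit vector $v$. Given $I$ and all earlier answers, the noise $\langle\xi_t,v\rangle$ is $\mathcal N(0,1/j)$. The method thus makes at most $n$ linear measurements of $\theta_I$, along adaptively chosen unit vectors $v_s$, with independent noise of variance $1/j$.

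Each measurement reveals at most $\frac12\log(1+ja^2)$ nats. This proves the first bound.

For the second bound, let $P_\theta$ be the law of the record when the measured vector is $\theta=Q\theta$. Fix $\sigma>0$, put $\pi_\theta=\mathcal N(\theta,\sigma^2Q/j)$, and let $\bar P=\int P_{\theta'}\,d\pi_0(\theta')$. The chain rule gives

$$\mathrm{KL}(P_\theta\|P_{\theta'})=\frac j2\,\mathbb E_\theta\sum_s\langle\theta-\theta',v_s\rangle^2.$$

We now use a standard bound for mixtures. Apply data processing to the joint laws $\pi_\theta(d\theta')P_\theta$ and $\pi_0(d\theta')P_{\theta'}$. For $\|\theta\|\le a$, this gives

$$\mathrm{KL}(P_\theta\|\bar P)\le\mathrm{KL}(\pi_\theta\|\pi_0)+\int\mathrm{KL}(P_\theta\|P_{\theta'})\,d\pi_\theta(\theta')\le\frac{ja^2}{2\sigma^2}+\frac{n\sigma^2}2.$$

The last step uses the fact that the law of the $v_s$ under $P_\theta$ does not involve $\theta'$. The mutual information is at most $\mathbb E\,\mathrm{KL}(P_{\theta_I}\|\bar P)$. Choose $\sigma^2=a\sqrt{j/n}$. ∎

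The cluster from Lemma 5 need not suit either bound, since its entropy may be far below both $n$ and the dimension of its span. The following theorem uses the convexity of $\mathcal K$ to replace it. In both alternatives, the product of the scale and the square root of the entropy is preserved up to logarithms.

**Theorem 8** *There is a universal constant $N_0$ with the following property. Suppose that $\mathcal K$ contains an $r$-cluster of entropy $H\ge1$, and put $s=r\sqrt H$. For every integer $N\ge\max\{H,N_0\}$, at least one of the following holds.*

*(i) There is an orthogonal projection $Q$ of rank $j$, with $1\le j\le N$, such that*

$$\log M\Big(Q\mathcal K,\ \frac{cs}{\sqrt j\,\log^2N}\Big)\ge\frac j2.$$

*(ii) The set $\mathcal K$ itself satisfies*

$$\log M\Big(\mathcal K,\ \frac{cs}{\sqrt N\log^2N}\Big)\ge cN.$$

**Proof:** Rescale so that $r=1$. Let $A$ be the cluster and put $B=A-A$. The set $B$ is symmetric, lies in $4\mathcal B$, and has at most $e^{2H}$ points. Also $\operatorname{conv}B\subset\mathcal K-\mathcal K$. By (3) and (4), its width $\omega=w(B)=2w(A)$ satisfies

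$$c\sqrt H\le\omega\le8\sqrt H.\tag{9}$$

Let $X(\gamma)$ be the almost surely unique maximizer of $\langle x,\gamma\rangle$ over $B$, and put $W=\mathbb E[X(\gamma)\gamma^\top]$. This matrix is the Hessian at zero of the smooth convex function $z\mapsto\mathbb E\max_{x\in B}\langle x,z+\gamma\rangle$. It is therefore symmetric and positive semidefinite. Its trace is $\omega$. Denote its eigenvalues by $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_i=0$ for $i>d$.

*Step 1: a nearly Gaussian point of $\operatorname{conv}B$.* Let $q=\lceil2\log_2N\rceil$. For polynomials $p$ of degree at most $q$, Bernstein's inequality gives

$$|p'(0)|\le2q\max_{|\rho|\le1/2}|p(\rho)|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $2q$, with $\int p\,d\mu=p'(0)$ for all such $p$. For $l>q$ we have $|\int\rho^l\,d\mu|\le q2^{-q}$.

Let $\gamma'$ be an independent copy of $\gamma$, and define

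$$Z(\gamma)=\frac1{2q}\int\mathbb E_{\gamma'}X\big(\rho\gamma+\sqrt{1-\rho^2}\,\gamma'\big)\,d\mu(\rho).$$

Since $\operatorname{conv}B$ is symmetric, it contains $Z(\gamma)$. The inner expectation multiplies the degree-$l$ Hermite component of $X$ by $\rho^l$, and the degree-one component is $W\gamma$. Hence

$$2qZ=W\gamma+E,\qquad \mathbb E\|E\|^2\le(4q2^{-q})^2\le N^{-2},\tag{10}$$

where $E$ contains only Hermite components of degree greater than $q$. The last inequality holds if $N_0$ is large enough. In particular, $E$ is uncorrelated with $\gamma$.

*Step 2: the case $\sum_{i\le N}\sigma_i\ge\omega/2$.* Comparison with the harmonic series gives an index $j\le N$ such that

$$j\sigma_j\ge\frac{\omega}{2(1+\log N)}.$$

Let $Q$ project onto the first $j$ eigenvectors, and put $\varrho=\sigma_j\sqrt j/20$. By (9), $\varrho\ge c\sqrt{H/j}/\log N$.

On the range of $Q$, the vector $QW\gamma$ has density at most $(2\pi\sigma_j^2)^{-j/2}$. The unit ball there has volume at most $(2\pi e/j)^{j/2}$. Thus $QW\gamma$ lies in any given ball of radius $2\varrho$ with probability at most $(\sqrt e/10)^j\le6^{-j}$.

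Take a maximal $\varrho/(2q)$-separated subset $\mathcal P$ of $Q\operatorname{conv}B$. By (10) and Markov's inequality, $\|E\|\le\varrho$ with probability at least $1/2$ when $N_0$ is large enough. On that event, $QW\gamma$ is within $2\varrho$ of the set $2q\mathcal P$. It follows that $|\mathcal P|\ge6^j/2\ge e^j$. Inequality (6) now gives $\log M(Q\mathcal K,\varrho/(8q))\ge j/2$, which proves (i).

*Step 3: the case $\sum_{i>N}\sigma_i>\omega/2$.* Let $P$ project onto the eigenvectors with index greater than $N$. Each of their eigenvalues is at most $\omega/N$. By (9) and (10),

$$\mathbb E\langle PZ,\gamma\rangle\ge\frac\omega{4q},\qquad \mathbb E\|PZ\|^2\le\frac{\omega^2/N+N^{-2}}{4q^2}\le\frac{CH}{q^2N}.$$

We next replace $PZ$ by a vector that takes few values. Put $m=\lceil q^2N/H\rceil$, so that $q^2N\le Hm\le2q^2N$. Given $\gamma$, draw $m$ independent points from a distribution on $B$ with mean $Z(\gamma)$. Let $Y$ be the image of their average under $P$. Then $Y$ lies in $P\operatorname{conv}B$ and takes at most $e^{2Hm}$ values. Moreover,

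$$\mathbb E\langle Y,\gamma\rangle\ge\frac\omega{4q},\qquad \mathbb E\|Y\|^2\le\mathbb E\|PZ\|^2+\frac{16}m\le\frac{CH}{q^2N}.\tag{11}$$

Let $\varepsilon=\omega/(16q\sqrt{Hm})$. By (9), it is within constant factors of $q^{-2}\sqrt{H/N}$. Take a maximal $\varepsilon$-separated subset of $P\operatorname{conv}B$, of size $e^h$, and let $Y'$ be its nearest point to $Y$, with ties broken by a fixed rule.

The vector $Y-Y'$ has norm at most $\varepsilon$ and takes at most $e^{2Hm}$ values. The first inequality in (4) gives

$$\mathbb E\langle Y-Y',\gamma\rangle\le2\varepsilon\sqrt{Hm}=\frac\omega{8q}.$$

The vector $Y'$ has at most $e^h$ possible directions. By (11), the Cauchy–Schwarz inequality and the second inequality in (4),

$$\frac\omega{8q}\le\mathbb E\langle Y',\gamma\rangle\le C\big(\mathbb E\|Y'\|^2\big)^{1/2}\sqrt{1+h}\le\frac Cq\sqrt{\frac HN}\sqrt{1+h}.$$

Since $\omega\ge c\sqrt H$, we obtain $h\ge cN$ when $N_0$ is large enough. Projections do not increase distances, so $M(\mathcal K-\mathcal K,\varepsilon)\ge e^h$. Inequality (6) proves (ii). ∎

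**Theorem 9** *For every $\mathcal K\subset\mathbb R^d$, $k\ge2$ and $T\ge1$,*

$$T\,\mathcal E_{T,kT}(\mathcal K)\ge c\,\Psi_{T,k}(\mathcal K)/\log^5(dkT).$$

**Proof:** Put $n=kT$ and $L=\log(2dn)$. We use two large universal constants, choosing $C_1$ first and $C_0$ afterwards. By (8), we may assume that $w_n(\mathcal K)\ge C_0DL^4$. Lemma 5 then gives a cluster with $1\le H\le n$ and

$$s=r\sqrt H\ge c\,w_n(\mathcal K)/L\ge cC_0DL^3.$$

Apply Theorem 8 with $N=\lceil C_1nL^2\rceil$, and let $\varepsilon$ be the scale in whichever alternative holds. Since $s\ge D$, at most $C_2\log N$ of the scales $\varepsilon,2\varepsilon,4\varepsilon,\dots$ are at most $D$. The constant $C_2$ does not depend on $C_0$ or $C_1$. Telescoping (5) over these scales gives an $r'$-cluster with $r'\ge\varepsilon$. Its entropy $H'$ is at least the entropy in Theorem 8 divided by $C_2\log N$.

Suppose that (ii) holds. The new cluster lies in $\mathcal K$, and

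$$H'\ge\frac{cN}{C_2\log N}\ge3nL$$

if $C_1$ is large enough. Use it with $Q$ the identity and $a=1/2$. The first bound of Lemma 7 limits the information to $nL/2\le H'/4$. Since $\log N\le CL$, we have

$$ar'\ge\frac{cs}{\sqrt n\,L^3}.\tag{12}$$

Suppose instead that (i) holds. The new cluster lies in $Q\mathcal K$, and $H'\ge cj/L$. Since $M(Q\mathcal K,\varepsilon)>1$, we have $\varepsilon\le D$. This gives $\sqrt j\ge cs/(DL^2)\ge cC_0L$, so $H'\ge3$ if $C_0$ is large enough. Take

$$a=\min\Big\{\frac12,\ \frac{H'}{4\sqrt{nj}}\Big\}.$$

The second bound of Lemma 7 limits the information to $H'/4$. Because $\sqrt{j/n}\le\sqrt{N/n}\le CL$, we have $a\ge c\sqrt{j/n}/L$. Together with $r'\ge cs/(\sqrt jL^2)$, this gives (12) again.

In either case, the losses of the truncated experiment are i.i.d. given $I$, with mean $F_I/b$. Lemma 4 and (12) yield

$$\mathcal E_{T,n}(\mathcal K)\ge\frac{ar'}{50b}\ge\frac{c\,w_n(\mathcal K)}{\sqrt n\,L^{9/2}}.$$

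Combining this with (8) completes the proof. ∎

We can now read off the rates mentioned in the introduction.

**Corollary 10** *Let $\mathcal K$ be the unit $\ell_p$ ball in $\mathbb R^d$, with $1\le p\le2$. For all $k\ge2$ and $T\ge1$, both $R_{T,k}$ and $T\mathcal E_{T,kT}$ equal*

$$\sqrt T+\min\{d,kT\}^{1-1/p}\sqrt{T/k}$$

*up to factors polynomial in $\log(dkT)$.*

**Proof:** Put $n=kT$ and $j=\min\{d,n\}$. The $2^j$ vectors with entries $\pm j^{-1/p}$ in the first $j$ coordinates and zeros elsewhere give $w_n\ge cj^{1-1/p}$.

For the converse, split each $x\in\mathcal K$ into its $j$ largest coordinates in absolute value and a remainder. The first part has $\ell_1$ norm at most $j^{1-1/p}$, so it contributes at most $j^{1-1/p}\sqrt{2\log(2d)}$ to the width. The remainder vanishes if $j=d$, and otherwise has Euclidean norm at most $n^{1/2-1/p}$. By (4), the remainders of $2^n$ points contribute at most $Cj^{1-1/p}$. Apply (1) and (2). ∎

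**Corollary 11** *Suppose that $D=1$ and $\log M(\mathcal K,\varepsilon)\le\beta\varepsilon^{-\alpha}$ for all $\varepsilon>0$. The following statements hold with constants depending only on $\alpha,\beta>0$.*

*(a) If $\alpha<2$, then $R_{T,k}$ has order $\sqrt T$ for every $k\ge2$.*

*(b) If $\alpha>2$ and also $\log M(\mathcal K,(kT)^{-1/\alpha})\ge kT/\beta$, then $R_{T,k}$ has order $\sqrt T+T(kT)^{-1/\alpha}$, up to a factor $\log^{3/2}(kT)$.*

**Proof:** By (3), $w_n\le C\sum_{i\ge0}2^{-i}\min\{n,\beta2^{i\alpha}\}^{1/2}$. This sum is bounded if $\alpha<2$, so (a) follows from Theorem 3 and (8). If $\alpha>2$, the sum is $O(n^{1/2-1/\alpha})$. Under the additional hypothesis, Sudakov's inequality gives a matching lower bound at $n=kT$. Apply (1). ∎

## 5 Completely adaptive adversaries

A *completely adaptive* adversary sees the current queries before choosing the loss. For smooth losses, Agarwal et al. (2010) showed that $d+1$ queries suffice against such an adversary. We close with an elementary observation showing that a different property of the domain matters here. Define the affine Kolmogorov width

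$$\kappa_j(\mathcal K)=\min_{\dim V\le j}\ \max_{x\in\mathcal K}\operatorname{dist}(x,V),$$

where $V$ ranges over affine subspaces.

**Theorem 12** *Suppose that the losses also have Lipschitz gradients, with a known constant. The minimax regret $R^{\mathrm{ca}}_{T,k}$ against completely adaptive adversaries satisfies*

$$c\big(D\sqrt T+T\kappa_{2k-2}(\mathcal K)\big)\le R^{\mathrm{ca}}_{T,k}(\mathcal K)\le D\sqrt T+2T\kappa_{k-1}(\mathcal K).$$

**Proof:** For the upper bound, let $P$ project onto the direction space of a subspace attaining $\kappa_{k-1}$. Shrink $\mathcal K$ slightly towards an interior point, as in Theorem 3. Run online gradient descent on the image of the shrunken set under $P$, and lift each iterate to a point $x_t$ of the shrunken set.

Query $x_t$ and the points $x_t+\delta v_i$, where the $v_i$ form an orthonormal basis of the range of $P$. By smoothness, the finite differences give $P\nabla\ell_t(x_t)$ with an error that tends to zero uniformly with $\delta$. For every $x\in\mathcal K$,

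$$\ell_t(x_t)-\ell_t(x)\le\langle P\nabla\ell_t(x_t),Px_t-Px\rangle+2\kappa_{k-1}.$$

With step size $D/\sqrt T$, gradient descent bounds the sum of the inner products by $D\sqrt T$, plus terms that vanish with $\delta$ and the shrinkage.

For the lower bound, fix a player and answer zero to every query. Let $V_t$ be the affine hull of the queries on round $t$. Write the projection onto $V_t$ as $x\mapsto P_tx+c_t$, and put

$$\bar P=\frac1T\sum_t\mathbb EP_t,\qquad \bar c=\frac1T\sum_t\mathbb Ec_t,\qquad \varepsilon=\max_{x\in\mathcal K}\frac1T\sum_t\mathbb E\operatorname{dist}(x,V_t).$$

Jensen's inequality gives $\|x-\bar Px-\bar c\|\le\varepsilon$ on $\mathcal K$. Since $\operatorname{tr}\bar P\le k-1$, at most $2k-2$ eigenvalues of $\bar P$ are at least $1/2$. On the span of the other eigenvectors, the map $x\mapsto x-\bar Px$ has an inverse of norm at most $2$. Hence $\kappa_{2k-2}\le2\varepsilon$.

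Let $x^*$ attain $\varepsilon$. On round $t$, the adversary chooses a $1$-Lipschitz affine function that vanishes on $V_t$ and equals $-\operatorname{dist}(x^*,V_t)$ at $x^*$. All answers are zero, and the expected regret is at least $T\varepsilon$. The linear losses used for (8) supply the term $D\sqrt T$. ∎

On the unit $\ell_1$ ball, averaging over the signed basis vectors gives $\kappa_j^2\ge1-j/d$. A completely adaptive adversary therefore forces regret $cT$ whenever $k\le d/4$. On the same domain, Theorem 3 gives $O(\sqrt{T\log(2d)})$ with two queries against an adaptive adversary.

## 6 Discussion

For Euclidean Lipschitz losses and $k\ge2$, the cost of multi-point feedback is determined, up to logarithms, by the Gaussian width of $2^{kT}$ points of the domain. The same quantity governs adversarial regret and stochastic optimization. It also locates, on each domain, the number of queries at which full information stops helping.

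Three questions remain. We have not optimized the logarithmic gaps in (1) and (2), and we do not know a characterization up to constants that holds at every horizon. The algorithm in Theorem 3 uses an exponentially large net, and it would be useful to know when that net has a tractable substitute. Finally, our proofs use the Euclidean norm, and they leave open the finite-horizon characterization for losses that are Lipschitz in other norms.
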